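# THE MINIMAX EXPONENT FOR THE CONDITIONAL DISTRIBUTION FUNCTION OF A LEFT-TRUNCATED TIME SERIES WITH BOUNDED CONDITIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary series is left-truncated by an independent i.i.d. sequence with unknown distribution function $G$, and the retained data are recorded in order, without time stamps. We determine the minimax exponent for estimating $\mathbb P(Y_1\le y\mid Y_0=x)$ when this function is $\beta$-Hölder in $x$. The series is α-mixing with $\alpha(j)=O(j^{-2})$, and its conditional law given the past lies between two multiples of a reference law. The function $G$ is continuous and satisfies Woodroofe's integrability condition, and the largest values are never truncated. The exponent is $\beta\kappa/(2\beta+\kappa)$, where $\kappa\in(0,1]$ is a plurisubharmonic measure defined by analytic discs. It equals the complete-data exponent if and only if $\int \mathrm dQ/G\le 2$ for every admissible conditional law $Q$.

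**Keywords** conditional distribution function; left-truncated time series; local polynomial double-smoother; minimax rate; plurisubharmonic measure

**2000 Mathematics Subject Classification** 62G05; 62M10; 62N02; 32U35

## 1 Introduction

The conditional distribution function of the next value of a stationary series, given the present value, is the basis of nonparametric prediction intervals. For complete data, [5] studied single-smoothing estimators of it and [15] studied the local polynomial double-smoothing (LPDS) estimator.

For dependent left-truncated data, [7] developed local polynomial regression, and Hong and Xiong [6] proved asymptotic normality of the LPDS estimator, with time series prediction as one motivation. In their model the covariate is available whenever the response is. In prediction, however, the covariate is the preceding response, which is subject to the same truncation. In a catalogue of earthquakes or insurance claims, a missed event leaves no trace, so neighbours in the record need not be neighbours in the series. For marginal distributions, the classical condition on the truncation is $\int \mathrm dF/G<\infty$, due to Woodroofe [14]. We ask what replaces it for the transition law, and what is lost when the replacement fails.

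The closest results that we know concern a constant retention probability $g$. For lossy population recovery, [12], building on [9], used the three-lines theorem to obtain the minimax error $n^{-\frac12\min\{1,g/(1-g)\}}$ up to logarithms. For the deletion channel, [2] recovered subword counts by analytic continuation of a generating function in one variable. An alternating-series estimator for $g>1/2$ was given in [8]; see also [13]. Our generating function, and the use of analytic continuation for both upper and lower bounds, are adapted from these papers.

Under left-truncation the retention probability varies with the value, and it may tend to zero. We solve the problem for mixing series whose conditional densities, relative to a reference law, are bounded above and below. We use one complex variable for each value of the series. The minimax exponent is then given by an extremal problem for analytic discs (Theorem 3.1). There is no loss in the exponent exactly when Woodroofe's integral, maximized over the admissible conditional laws, is at most $2$ (Theorem 3.2). This can happen even when the infimum of the retention probability is zero. The main step is the lower bound, which turns Poletsky's disc theorem and the Ohsawa–Takegoshi extension theorem into two stationary series that no procedure can reliably distinguish after truncation.

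Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Estimator

### 2.1 Background for the left-truncation model

Let $\{Y_t,t\in\mathbb Z\}$ be stationary. Let $\{T_t\}$ be i.i.d. with distribution function $G$ and independent of $\{Y_t\}$. Starting at $t=1$, the pair $(Y_t,T_t)$ is recorded if and only if $Y_t\ge T_t$. The data are the first $n$ recorded pairs $(Y_i^*,T_i^*)$, in their original order. Their time indices are unknown, including the index $N$ of the last one. The target is
$$F(y|x)=\mathbb P(Y_1\le y\mid Y_0=x).$$

Fix an atomless probability law $\pi$ and constants $0<m<1<M$. Let $\mathcal Q$ be the set of probability laws $Q$ with $m\pi\le Q\le M\pi$. Put
$$H=\{u:G(u)=1\},\qquad \rho=\frac{1-G}{G},\qquad W=\sup_{Q\in\mathcal Q}\int\frac{\mathrm dQ}{G}.\tag{2.1}$$

To estimate $G$, choose $u_n$ with $\pi[u_n,\infty)=1/\log n$. Let $G_n$ be the empirical distribution function of those $T_i^*$ for which $Y_i^*\ge u_n$, with $G_n=1$ if there are none. Set
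$$\widehat G=\min\{1,G_n+\epsilon_n\},\qquad \epsilon_n=n^{-1/2}\log n .$$

### 2.2 Estimator

Let $K$ be a bounded density and $\widetilde\Lambda$ a distribution function, both carried by $[-1,1]$. Given $\beta>0$ and $\omega\in(0,1]$, put
$$p=\lceil\beta\rceil-1,\qquad h=n^{-\omega/(2\beta+\omega)},\qquad b=h^\beta,\qquad \psi(u)=\widetilde\Lambda\Big(\frac{y-u}{b}\Big).$$
Note that $h^\beta=(nh)^{-\omega/2}$. For a bounded measurable $z:\mathbb R\to\mathbb C$, define
$$R_i(z)=\sum_{k=i+1}^n\psi(Y_k^*)\frac{1-z(Y_k^*)}{\widehat G(Y_k^*)}\prod_{i<l<k}\Big(1-\frac{1-z(Y_l^*)}{\widehat G(Y_l^*)}\Big).\tag{2.2}$$

To explain (2.2), let $\xi_t=I(Y_t\ge T_t)/G(Y_t)$. The factor $1-(1-z(Y_t))\xi_t$ equals one at unrecorded times, so products of these factors can be computed without time stamps. Given the series, the factor has mean $z(Y_t)$, and its absolute second moment is the value at $Y_t$ of
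$$|z|^2+\rho|1-z|^2=1-G+\frac{|z-(1-G)|^2}{G}.\tag{2.3}$$
Thus $z=0$ selects the true successor in expectation, but possibly with a very large variance. The growth of the means and second moments of the products is controlled by the convex functionals
$$B(z)=\sup_{Q\in\mathcal Q}\int|z|\,\mathrm dQ,\qquad V(z)=\sup_{Q\in\mathcal Q}\int\big(|z|^2+\rho|1-z|^2\big)\mathrm dQ .$$

Let $\mu$ be normalized arc length on the unit circle. A *disc* is a finite sum $Z(\zeta)=\sum_j\varphi_j(\zeta)z_j$. Here the $z_j$ are bounded measurable functions on $\mathbb R$, and the $\varphi_j$ are bounded and holomorphic in $|\zeta|<1$ with $\varphi_j(0)=0$. On the circle we use radial limits. For a Borel subset $A$ of the circle, call $(Z,A)$ *feasible at level $t$* if
$$B(Z(\zeta))\le t\ \text{ a.e. on the circle},\qquad V(Z(\zeta))\le t\ \text{ a.e. on }A.$$
Define
$$\kappa(t)=\sup\{\mu(A):(Z,A)\text{ is feasible at level }t\},\qquad \kappa=\kappa(1).\tag{2.4}$$
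This is the disc form of the plurisubharmonic measure of $\{V\le1\}$ in $\{B\le1\}$, seen from $0$.

Take a pair $(Z,A)$ with $\mu(A)=\omega$. Let $\Phi_n$ be the outer function with $\Phi_n(0)=1$ whose boundary modulus is $(nh)^{(1-\omega)/2}$ on $A$ and $(nh)^{-\omega/2}$ off $A$. It exists because the logarithm of this modulus has mean zero. Following Carleman's method of analytic continuation (see [1]), define the responses
$$\widehat R_i=\operatorname{Re}\int_AR_i(Z(\zeta))\Phi_n(\zeta)\,\mathrm d\mu(\zeta).$$
With $\mathbf r(u)=(1,(u-x)/h,\dots,((u-x)/h)^p)^{\mathrm T}$ and $K_i=K((Y_i^*-x)/h)/\widehat G(Y_i^*)$, the estimator is
$$\widehat F(y|x)=e_1^{\mathrm T}\mathbf S_n^{-1}\mathbf t_n,\qquad \mathbf S_n=\sum_{i=1}^nK_i\,\mathbf r(Y_i^*)\mathbf r(Y_i^*)^{\mathrm T},\qquad \mathbf t_n=\sum_{i=1}^nK_i\,\mathbf r(Y_i^*)\widehat R_i,\tag{2.5}$$
where $e_1=(1,0,\dots,0)^{\mathrm T}$. This is an LPDS fit of the kind used in [6], with new responses.

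For $\omega<1$ the pair can be chosen without knowing $G$. Consider all $G$ that satisfy (A0) below and have $\kappa>\omega$. By Lemma 5.1, each has a pair with $\mu(A)=\omega$ that is feasible at some level $1-4\delta<1$. The pair stays feasible at level $1-3\delta$ on an $L^1(\pi)$-neighbourhood of $1/G$. By separability, countably many such neighbourhoods cover all these $G$. This gives a fixed list $(Z_l,A_l,\delta_l)$. We use the first pair that is feasible at level $1-2\delta_l$ when $G$ is replaced by $\widehat G$, and call the resulting estimator $\widehat F_\omega$. An estimator is set to zero whenever it is undefined.

## 3 Assumptions and the Main Results

Fix $x,y$, a bounded open interval $U\ni x$, and constants $\beta,L,C_0>0$. The condition on $\pi$ and $G$ is as follows.

(A0) (i) $\pi$ has a bounded density, which is bounded away from zero on $U$, and $0<\pi(-\infty,y]<1$.

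(ii) $G$ is continuous, $\int\mathrm d\pi/G<\infty$, and $0<\pi(H)<1$.

Let $\mathcal P$ be the class of stationary series satisfying the next three conditions.

(A1) The conditional law of $Y_t$ given $\{Y_s,s<t\}$ belongs to $\mathcal Q$ almost surely.

(A2) $F(y|\cdot)$ has $p$ derivatives on $U$, and the $p$th is Hölder with exponent $\beta-p$ and constant $L$.

(A3) The α-mixing coefficients of $\{Y_t\}$ satisfy $\alpha(j)\le C_0j^{-2}$.

**Remark 3.1** Under (A1) the marginal law of $Y_t$ is comparable to $\pi$. So (A0)(ii) asks for Woodroofe's condition and, in the endpoint notation of [6], for $b_G<b_F$. The condition $a_G<a_F$ of [6] is not needed. No Markov property is assumed, and no mixing condition is imposed on the recorded sequence.

Write $r_n(\omega)=n^{-\beta\omega/(2\beta+\omega)}$.

**Theorem 3.1** *Suppose that* (A0) *holds.*

(i) *If $0<\omega<\kappa$, then*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\mathbb P\big(|\widehat F_\omega(y|x)-F(y|x)|>Cr_n(\omega)\big)=0.\tag{3.1}$$

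(ii) *If $\kappa<\omega<1$, or if $\omega=1$, then for some $c>0$,*
$$\liminf_{n\to\infty}\inf_{\widetilde F}\sup_{\mathcal P}\mathbb P\big(|\widetilde F-F(y|x)|\ge cr_n(\omega)\big)\ge\frac14,\tag{3.2}$$
*where the infimum is over all estimators, including those that know $G$.*

*Hence the minimax rate over $\mathcal P$ is $n^{-\beta\kappa/(2\beta+\kappa)+o(1)}$.*

The next theorem describes $\kappa$. Let $Q^\circ\in\mathcal Q$ have $\pi$-density $M$ below a suitable point and $m$ above it. It maximizes over $\mathcal Q$ the integral of every nonincreasing function. Put
$$\theta_0=\int G\,\mathrm dQ^\circ,\qquad D=\int\frac{(1-G)^2}{G}\mathrm dQ^\circ=W-2+\theta_0,\qquad \vartheta=\sqrt{\theta_0/D},$$
and let $g$ be the $\pi$-essential infimum of $G$. For $0<r<c$ with $c+r<1$, define
$$\mathrm{hm}(c,r)=\frac{\log\tanh\frac12(t_++t_-)}{\log\tanh\frac12(t_+-t_-)},\qquad t_\pm=\operatorname{artanh}(c\pm r).$$

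**Theorem 3.2** *Suppose that* (A0) *holds.*

(i) *$\kappa=1$ if and only if $W\le2$.*

(ii) *If $W<2$, the estimator* (2.5) *with $\omega=1$ and $\widehat R_i=R_i(0)$ satisfies* (3.1). *The minimax rate is then exactly $n^{-\beta/(2\beta+1)}$.*

(iii) *If $W>2$, then $\kappa\ge\mathrm{hm}(c_1,\vartheta c_1)>0$ with $c_1=1-\theta_0$. If also $g>0$, then $\kappa\le\mathrm{hm}(c_2,\vartheta c_2)$ with $c_2=Dg/(1-g)$.*

**Remark 3.2** The number $W$ is the bound that (A1) places on $\mathbb E[1/G(Y_t)\mid Y_s,s<t]$. As $m,M\to1$, it tends to $\int\mathrm d\pi/G$. So if Woodroofe's integral for $\pi$ exceeds $2$, a power of $n$ is lost over every such neighbourhood of the i.i.d. series with law $\pi$, however small.

**Remark 3.3** The series used for (3.2) satisfy $\alpha(j)\le\min\{Ch,(1-m\pi(H))^{j-1}\}$. Thus the exponent is unchanged if (A3) is strengthened to any polynomial rate, or to this geometric rate.

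**Remark 3.4** When $W\ge2$ we determine the exponent but not the factor $n^{o(1)}$. The estimator $\widehat F_\omega$ uses $\pi,m,M,\beta$ and $\omega$, and we make no claim about the cost of computing it.

## 4 Examples

The following examples are computed from Theorem 3.2.

**Example 4.1** Let $\pi$ be uniform on $[0,1]$, and let $G(u)=\min\{1,(u/u_0)^{1/2}\}$ for $u\ge0$, with $0<u_0<1/M$. Then $W\le1+M\int\rho\,\mathrm d\pi=1+Mu_0<2$. The complete-data rate is attained although $g=0$.

**Example 4.2** Suppose that $G$ takes only the values $g<1/2$ and $1$ on the support of $\pi$, and let $v=Q^\circ(G=g)$. Then $\kappa=1$ if and only if $v\le g/(1-g)$. For larger $v$ we have $c_1=c_2$, so
$$\kappa=\mathrm{hm}\Big(v(1-g),\sqrt{vg(1-v+vg)}\Big).$$
For $g=0.2$ and $v=0.5$ this is about $0.69$. As $v\to1$ it tends to $g/(1-g)$, the exponent in [12].

**Example 4.3** Suppose that, under $Q^\circ$, the variable $G(Y)$ equals $1$ with probability $0.2$ and is otherwise uniform on $[0.1,1]$. Then $W\approx2.25$, $\theta_0=0.64$ and $0.88\le\kappa\le0.94$. By comparison, $g/(1-g)=1/9$.

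## 5 Proof of the Main Results

Condition (A0) is in force throughout. Constants $c,C$ do not depend on $n$ or on the series in $\mathcal P$, and all $O_P$ statements are uniform over $\mathcal P$. Write $\varpi=m\pi(H)\in(0,1)$.

**Lemma 5.1** *The function $\kappa(t)$ is continuous at $t=1$.*

**Proof** Fix $\sigma\in(0,1)$. By monotonicity, it suffices to find $\delta>0$ with $\kappa(1-\delta)\ge\kappa(1+\delta)-\sigma$.

Let $\delta\le\varpi/2$, and let $(Z,A)$ be feasible at level $1+\delta$ with $\mu(A)>\sigma$. Since $\rho=0$ on $H$, we may assume that $Z$ vanishes on $H$. The Cauchy–Schwarz inequality then gives
$$B(Z)\le\sqrt{(1-\varpi)V(Z)}\le1-\varpi/4\quad\text{on }A.\tag{5.1}$$

Let $z_*=1-G$. For complex $s$ we have $B(sz_*)\le|s|(1-\varpi)$ and, by (2.3), $V(sz_*)\le1-\varpi+|s-1|^2W$. Choose $\epsilon\in(0,1)$ such that both bounds are at most $1-\varpi/2$ when $|s-1|\le\epsilon$.

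Take $A_0\subset A$ with $\mu(A_0)=\sigma$. Let $\Phi$ be the outer function with $\Phi(0)=1$, modulus $\epsilon$ off $A_0$, and modulus $\epsilon^{1-1/\sigma}$ on $A_0$. Define the disc
$$Z'=(1-\eta)Z+\eta(1-\Phi)z_*,\qquad \eta=\frac{\varpi}{8(1+\epsilon^{1-1/\sigma})}.$$
By (5.1), $B(Z')\le1-\varpi/8$ on $A_0$. By convexity, $B(Z')\le1+\delta-\eta\varpi/2$ off $A_0$, and $V(Z')$ obeys the same bound on $A\setminus A_0$. With $\delta=\eta\varpi/8$, the pair $(Z',A\setminus A_0)$ is feasible at level $1-\delta$. ∎

We use two published theorems.

**Lemma 5.2** (Poletsky [11]) *Let $\phi$ be upper semicontinuous and bounded on a domain $\Omega\subset\mathbb C^d$. Let $\mathfrak u(z)$ be the infimum of $\int\phi(\varphi(\zeta))\,\mathrm d\mu(\zeta)$ over maps $\varphi$ into $\Omega$ that are holomorphic near the closed unit disc and have $\varphi(0)=z$. Then $\mathfrak u$ is plurisubharmonic.*

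**Lemma 5.3** (Ohsawa–Takegoshi [10], in the one-point form used in [4]) *Let $\Omega\ni0$ be a bounded pseudoconvex domain in $\mathbb C^d$. There is a constant $C$, depending only on $\Omega$, such that every bounded plurisubharmonic $\phi$ on $\Omega$ admits a holomorphic $f$ with $f(0)=e^{\phi(0)}$ and $\int_\Omega|f|^2e^{-2\phi}\le C$.*

**Lemma 5.4** *The event $\mathcal E_n=\{G\le\widehat G\le G+2\epsilon_n\text{ on }\mathbb R\}$ has probability tending to one. Moreover, $N=n/\theta+O_P(\sqrt n)$, where $\theta=\mathbb EG(Y_0)\ge\varpi$.*

**Proof** For large $n$ we have $u_n\in H$, so every $Y_t\ge u_n$ is recorded. By (A1), with probability tending to one there are at least $mn/(2\log n)$ such indices $t\le n\le N$. Condition on the series and on the $T_t$ with $Y_t<u_n$. This fixes $N$, and the remaining $T_t$ are i.i.d. with law $G$. The Dvoretzky–Kiefer–Wolfowitz inequality then bounds the conditional probability of $\sup|G_n-G|>\epsilon_n$ by $2n^{-m}$. This proves the first claim.

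By (A3), the number of records up to time $k$ has mean $k\theta$ and variance at most $Ck$. Chebyshev's inequality gives the second claim. ∎

Let $a$ be a function with $|a(u)|\le CI(|u-x|\le h)$. Write $s_t=1-z(Y_t)$ and
$$U_k(z;\xi)=\sum_{1\le t<t'\le k}a(Y_t)\xi_t\Big[\prod_{t<l<t'}(1-s_l\xi_l)\Big]s_{t'}\xi_{t'}\psi(Y_{t'}).$$
We define $U_k(z;1)$ and $U_k(z;\widehat\xi)$ by replacing each $\xi_t$ with $1$ and with $\widehat\xi_t=I(Y_t\ge T_t)/\widehat G(Y_t)$, respectively. Put $\bar N=\lceil2n/\varpi\rceil$.

**Lemma 5.5** *Fix $\delta\in(0,1)$. For large $n$, uniformly over $z$ with $\sup|z|\le C$,*
$$\mathbb E\max_{k\le\bar N}|U_k(z;1)|\le Cnh\quad\text{if }B(z)\le1-\delta,\tag{5.2}$$
$$\mathbb E\Big[I(\mathcal E_n)\max_{k\le\bar N}|U_k(z;\widehat\xi)-U_k(z;1)|\Big]\le C\sqrt{nh}\quad\text{if }V(z)\le1-\delta.\tag{5.3}$$
*The bound* (5.3) *also holds for $\sum_{t\le k}a(Y_t)(\widehat\xi_t-1)$.*

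**Proof** We bound expectations of products by conditioning successively on the past of $(Y,T)$ and using (A1). A term of $U_k(z;1)$ with $t'-t=j$ has absolute mean at most $Ch(1-\delta)^{j-1}$. Summation gives (5.2).

Now let $V(z)\le1-\delta$. The function $G$ is bounded away from zero near $x$, and $W<\infty$. So by (2.3), a term of $U_k(z;\xi)$ with $t'-t=j$ has second moment at most $Ch(1-\delta)^{j-1}$. Its conditional mean given the series is the corresponding term of $U_k(z;1)$. For fixed $j$, the terms with $t$ in one residue class modulo $j+1$ are conditionally independent. Doob's inequality in each class yields
$$\mathbb E\max_{k\le\bar N}|U_k(z;\xi)-U_k(z;1)|\le C\sum_{j\ge1}(j+1)\sqrt{nh(1-\delta)^{j-1}}\le C\sqrt{nh}.$$

On $\mathcal E_n$ we have $|\widehat\xi_t-\xi_t|\le d_t:=2\epsilon_n\xi_t/G(Y_t)$. Given the past, $d_t$ has mean at most $2W\epsilon_n$, and $|a(Y_t)|d_t$ has mean at most $Ch\epsilon_n$. Also, $|1-s_t\xi_t|+|s_t|d_t$ has conditional mean at most $\sqrt{1-\delta}+C\epsilon_n\le1-\delta/4$.

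Replace the $j+1$ factors of a term one at a time. On $\mathcal E_n$, the total change is bounded by a variable of mean at most $C(j+1)h\epsilon_n(1-\delta/4)^{j}$. The sum over $t$ and $j$ is $O(nh\epsilon_n)=o(\sqrt{nh})$, which proves (5.3). The last assertion follows from the same argument with only the first factor present. ∎

**Proof of Theorem 3.1(i)** On $\mathcal E_n$,
$$\|1/\widehat G-1/G\|_{L^1(\pi)}\le\int\Big(\frac1G-\frac1{G+2\epsilon_n}\Big)\mathrm d\pi\to0 .$$
Some pair in the list, say the $l_0$th, is feasible for $G$ at level $1-3\delta_{l_0}$. Hence, on $\mathcal E_n$ and for large $n$, the selected index $l$ is at most $l_0$, and its pair is feasible for $G$ at level $1-\delta_l$. It therefore suffices to treat one fixed pair, feasible at a level $1-\delta<1$.

Let $a(u)$ be a component of $K((u-x)/h)\mathbf r(u)$. The corresponding component of $\mathbf t_n$ is $\operatorname{Re}\int_AU_N(Z;\widehat\xi)\Phi_n\,\mathrm d\mu$. The function $\zeta\mapsto U_N(Z(\zeta);1)\Phi_n(\zeta)$ is bounded and holomorphic, so
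$$\int U_N(Z;1)\Phi_n\,\mathrm d\mu=U_N(0;1)=\sum_{t<N}a(Y_t)\psi(Y_{t+1}).$$
The component of $\mathbf t_n$ thus differs from this complete-data sum by at most
$$(nh)^{\frac{1-\omega}2}\int_A|U_N(Z;\widehat\xi)-U_N(Z;1)|\,\mathrm d\mu+(nh)^{-\frac\omega2}\int_{A^c}|U_N(Z;1)|\,\mathrm d\mu=O_P\big((nh)^{1-\frac\omega2}\big),\tag{5.4}$$
by Lemmas 5.4 and 5.5 and Fubini's theorem.

By Lemma 5.5, $\mathbf S_n=\mathbf S_N^\circ+O_P(\sqrt{nh})$, where
$$\mathbf S_k^\circ=\sum_{t\le k}K\Big(\frac{Y_t-x}h\Big)\mathbf r(Y_t)\mathbf r(Y_t)^{\mathrm T}.$$
We have $\mathbf S_N^\circ\ge\mathbf S_n^\circ$. By (A0)(i) and (A1), the compensator of $\mathbf S_n^\circ$ has smallest eigenvalue at least $cnh$, and the martingale part is $O_P(\sqrt{nh})$. Hence $\|\mathbf S_n^{-1}\|=O_P(1/(nh))$.

Next put $X_t=a(Y_t)\{\psi(Y_{t+1})-\mathbb E[\psi(Y_{t+1})|Y_t]\}$. By (A1), (A3) and the covariance inequality for bounded α-mixing variables,
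$$\mathbb EX_0^2\le Ch,\qquad |\mathbb EX_0X_j|\le C\min\{h^2,j^{-2}\}\quad(j\ge1).$$
These bounds sum to $O(h)$, so $\sum_{t\le n/\theta}X_t=O_P(\sqrt{nh})$. Since $\mathbb E|X_t|\le Ch$, Lemma 5.4 shows that moving the upper limit to $N-1$ costs $O_P(\sqrt n\,h)$.

Finally, let $\mathbf r(u)^{\mathrm T}\mathbf v$ be the Taylor polynomial of $F(y|\cdot)$ at $x$. For $|u-x|\le h$, (A1) and (A2) give
$$|\mathbb E[\psi(Y_1)|Y_0=u]-\mathbf r(u)^{\mathrm T}\mathbf v|\le M\pi[y-b,y+b]+Ch^\beta\le Ch^\beta .$$
In particular, $\mathbf v$ is bounded. Also $\sum_{t\le N}|a(Y_t)|=O_P(nh)$. Combining these bounds with (5.4),
$$\mathbf t_n-\mathbf S_n\mathbf v=O_P\big((nh)^{1-\omega/2}+nh^{1+\beta}\big)=O_P(nh\,r_n(\omega)).$$
Since $e_1^{\mathrm T}\mathbf v=F(y|x)$, (3.1) follows. ∎

For the lower bound we first reduce to finitely many variables. Let $\omega$ be as in Theorem 3.1(ii). By Lemma 5.1, choose $\delta\in(0,1)$ with
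$$\kappa(1+(M+7)\delta)\le\omega.\tag{5.5}$$
Choose a $C^\infty$ partition of unity $\chi_0,\dots,\chi_d$ on $\mathbb R$, with $d\ge1$ and all $\bar q_i:=\int\chi_i\,\mathrm d\pi>0$, such that:

- $\chi_0>0$ everywhere, $\chi_0=1$ on $H$, and $\int\chi_0\rho\,\mathrm d\pi\le\delta$;
- for $i\ge1$, $\chi_i$ is supported in a compact subinterval of $\{0<G<1\}$ on which $\rho$ varies by at most $\delta$.

To obtain it, take for $1-\chi_0$ a smooth function with values in $[0,1)$ and compact support in $\{0<G<1\}$, close to one on most of that set. The integral condition can be met because $\rho\in L^1(\pi)$. Then split $1-\chi_0$ into finitely many pieces with short supports, and return any $\pi$-null piece to $\chi_0$.

Put $\pi_i=\chi_i\pi/\bar q_i$. For $i\ge1$ let $G_i=\int G\,\mathrm d\pi_i$ and $\rho_i=1/G_i-1$, and set $G_0=1$. Let $\mathcal Q_d$ be the set of probability vectors $q=(q_0,\dots,q_d)$ with $m\bar q_i\le q_i\le M\bar q_i$. For $q\in\mathcal Q_d$ write
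$$\theta_q=\sum_{i\ge0}q_iG_i,\qquad q_i^*=q_iG_i/\theta_q .$$
The set $\mathcal Q_d^*$ of all $q^*$ is compact and convex, being a linear-fractional image of $\mathcal Q_d$.

Choose a finite set $\Gamma\subset\mathcal Q_d$ on which all the defining inequalities are strict, such that every $q\in\mathcal Q_d$ has some $\tilde q\in\Gamma$ with
$$q_i\le(1+\delta/4)\tilde q_i,\qquad q_i^*\le(1+\delta/4)\tilde q_i^{\,*}\quad\text{for all }i.\tag{5.6}$$
Since $\bar q$ is a relative interior point, we may add one more such point to $\Gamma$ and find positive weights $\nu(q)$ on $\Gamma$ with total mass one and mean $\bar q$.

For $\mathbf k\in\mathbb Z_{\ge0}^d$, let $|\mathbf k|=\sum_ik_i$ and $[q]_{\mathbf k}=|\mathbf k|!\prod_{i=1}^dq_i^{k_i}/k_i!$. Define
$$P(\mathbf k)=\sum_{q\in\Gamma}\nu(q)q_0[q]_{\mathbf k},\qquad P^*(\mathbf k)=\sum_{q\in\Gamma}\nu(q)q_0^*[q^*]_{\mathbf k}.$$
If we draw $q\sim\nu$ and then i.i.d. labels from $q$ until the first $0$, the counts of the labels $1,\dots,d$ have law $P$. If each label $i$ is then kept with probability $G_i$, the kept counts have law $P^*$. We call this operation *thinning* and extend it linearly to summable signed sequences.

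**Lemma 5.6** *There is a constant $C$ such that for every $\lambda>0$ there is a real sequence $(c_{\mathbf k})$, with thinning $(c^*_{\mathbf k})$, satisfying*
$$c_{\mathbf 0}=e^{-\lambda\omega},\qquad |c_{\mathbf k}|\le CP(\mathbf k),\qquad \sum_{\mathbf k}\frac{(c^*_{\mathbf k})^2}{P^*(\mathbf k)}\le Ce^{-2\lambda}.$$

**Proof** *Step 1: a holomorphic function.* For $z\in\mathbb C^d$ put
$$B_d(z)=\max_{q\in\mathcal Q_d}\sum_{i\ge1}q_i|z_i|,\qquad V_d(z)=\max_{q\in\mathcal Q_d}\sum_{i\ge1}q_i\big(|z_i|^2+\rho_i|1-z_i|^2\big).$$
The sets $\Omega=\{B_d<1+\delta\}$ and $\Omega'=\{V_d<1+\delta\}$ are bounded, open and convex. Since $B_d^2\le V_d$, we have $\Omega'\subset\Omega$.

Let $\tilde z=\sum_{i\ge1}z_i\chi_i$. For $Q\in\mathcal Q$, the vector $(\int\chi_i\,\mathrm dQ)_i$ lies in $\mathcal Q_d$, so $B(\tilde z)\le B_d(z)$. By convexity,
$$|\tilde z|^2+\rho|1-\tilde z|^2\le\chi_0\rho+\sum_{i\ge1}\chi_i\big(|z_i|^2+(\rho_i+\delta)|1-z_i|^2\big).$$
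For $z\in\Omega'$ we have $\sum_{i\ge1} q_i|1-z_i|^2\le2+2V_d(z)\le6$, and hence $V(\tilde z)\le1+(M+7)\delta$.

Apply Lemma 5.2 on $\Omega$ with $\phi=-I_{\Omega'}$. The resulting $\mathfrak u$ takes values in $[-1,0]$ and equals $-1$ on $\Omega'$. Each map $\varphi$ competing at $0$ gives a pair $(\sum_i\varphi_i\chi_i,\{\varphi\in\Omega'\})$ that is feasible at level $1+(M+7)\delta$. So $\mathfrak u(0)\ge-\omega$ by (5.5).

Apply Lemma 5.3 to $\lambda\mathfrak u$, and multiply the result by a constant at most one. This gives a holomorphic $f$ on $\Omega$ with
$$f(0)=e^{-\lambda\omega},\qquad\int_\Omega|f|^2\le C,\qquad\int_{\Omega'}|f|^2\le Ce^{-2\lambda}.$$
By the sub-mean-value inequality,
$$|f|\le C\ \text{ on }\{B_d\le1+\delta/2\},\qquad |f|\le Ce^{-\lambda}\ \text{ on }\{V_d\le1+\delta/2\}.\tag{5.7}$$
Replacing $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$, we may assume that its Taylor coefficients $c_{\mathbf k}$ at $0$ are real. They are summable, because $\Omega$ contains the closed unit polydisc. Their thinning consists of the Taylor coefficients of
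$$f^*(w)=f\big((1-G_i+G_iw_i)_{i=1}^d\big).$$

*Step 2: the coefficients.* Fix $\mathbf k\ne\mathbf 0$, and let $q$ maximize $\sum_{i\ge1}k_i\log q_i$ over $\mathcal Q_d$. Put $r_i=k_i/(|\mathbf k|q_i)$. The first-order condition at the maximum is
$$\sum_{i\ge1}q_i'r_i\le1\quad\text{for all }q'\in\mathcal Q_d .$$
So the polydisc with radii $(1+\delta/2)r_i$ lies in $\{B_d\le1+\delta/2\}$. The standard bound on the size of a type class [3, Theorem 11.1.3] gives $\prod_ir_i^{-k_i}\le(|\mathbf k|+1)^d[q]_{\mathbf k}$, with $0^0=1$. Cauchy's estimate, (5.7) and (5.6) therefore yield
$$|c_{\mathbf k}|\le C(|\mathbf k|+1)^d\varrho^{|\mathbf k|}P(\mathbf k),\qquad \varrho=\frac{1+\delta/4}{1+\delta/2}<1.\tag{5.8}$$

Now define $r_i$ by the same maximization over the convex set $\mathcal Q_d^*$. Let $|w_i|^2\le(1+\delta/2)r_i$ and $z_i=1-G_i+G_iw_i$. By (2.3),
$$V_d(z)=\max_{q\in\mathcal Q_d}\Big\{1-\theta_q+\theta_q\sum_{i\ge1}q_i^*|w_i|^2\Big\}\le1+\delta/2 .$$
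Squaring Cauchy's estimate for $f^*$ and arguing as before gives
$$(c^*_{\mathbf k})^2\le Ce^{-2\lambda}(|\mathbf k|+1)^d\varrho^{|\mathbf k|}P^*(\mathbf k).\tag{5.9}$$
For $\mathbf k=\mathbf 0$, both (5.8) and (5.9) follow directly from (5.7). Since $\sum_{\mathbf k}(|\mathbf k|+1)^d\varrho^{|\mathbf k|}<\infty$, the lemma follows. ∎

**Proof of Theorem 3.1(ii)** Apply Lemma 5.6 with $e^{2\lambda}=nh$, so that $c_{\mathbf 0}=h^\beta$. Let $\gamma_1,\gamma_2$ be nonzero, nonnegative $C^\infty$ functions with disjoint supports in $[-1,1]$ and $\gamma_1(0)=1$. Put
$$\gamma(u)=\gamma_1\Big(\frac{u-x}h\Big)-a_h\gamma_2\Big(\frac{u-x}h\Big),$$
where $a_h$ is chosen so that $\int\gamma\,\mathrm d\pi=0$. By (A0)(i), $a_h$ is bounded. Let $\sigma(u)=I(u\le y)-\pi_0(-\infty,y]$. Then $\sigma_0^2=\int\sigma^2\mathrm d\pi_0>0$, because $\chi_0>0$ everywhere. Let $\tau>0$ be a small constant.

*Step 1: two series.* For $\iota\in\{0,1\}$, generate a block of values as follows.

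1. Draw $u_0\sim\pi$. If $|u_0-x|>h$, the block consists of $u_0$ alone.
2. Otherwise draw $q\sim\nu$, and then i.i.d. labels from $q$ until the first $0$. For each label $i\ge1$, append an independent value with law $\pi_i$. Call these the middle values, and let $\mathbf k$ be their label counts.
3. For the label $0$, append a final value whose density with respect to $\pi_0$ is
$$1+\iota\,\tau\gamma(u_0)\frac{c_{\mathbf k}}{P(\mathbf k)}\sigma(u).\tag{5.10}$$

By Lemma 5.6, (5.10) is $1+O(\tau)$ uniformly, and it integrates to one. The mean block length is $1+O(h)$. Let $\mathbb P_\iota$ be the law of the stationary concatenation of i.i.d. blocks.

*Step 2: membership in $\mathcal P$.* Condition on the past, including the block boundaries, the labels and the current $q$. The next value has either law $\pi$ or the $\pi$-density
$$\sum_{i\ge1}\chi_i\frac{q_i}{\bar q_i}+\chi_0\frac{q_0}{\bar q_0}(1+O(\tau)).$$
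For small $\tau$ this lies in $[m,M]$, because $\Gamma$ is finite and its inequalities are strict. As $\mathcal Q$ is convex, (A1) follows.

Let $\Xi_t$ be the unfinished block at time $t$, with its labels and its $q$, and let $\Xi_t=\emptyset$ if a block ends at $t$. This is a Markov chain, and given $\Xi_t$ the later values are independent of the past. For large $n$, the chain moves to $\emptyset$ from any state with probability at least $\varpi$. Doeblin's coupling gives $\alpha(j)\le(1-\varpi)^{j-1}$. Also $\alpha(j)\le2\mathbb P_\iota(\Xi_0\ne\emptyset)\le Ch$. Together these give (A3) for large $n$.

The law of $(Y_0,Y_1)$ is the expected occupation measure, over one block, of a value and its successor, divided by the mean block length. We compute it for each kind of value.

- The successor of an initial value $u_0$ has law $\pi$ under $\mathbb P_0$, because $\nu$ has mean $\bar q$. Under $\mathbb P_1$, its probability of being at most $y$ changes by $\tau c_{\mathbf 0}\sigma_0^2\gamma(u_0)$.
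- The middle and final values contribute equally under both laws, because $\int\gamma\,\mathrm d\pi=0$. Under $\mathbb P_0$, such a value is independent of its successor given its label.

Hence, with $\bar h=\pi[x-h,x+h]$ and constants $v_i\ge0$ and $v_i'$ that depend on neither $n$ nor $\iota$,
$$F_\iota(y|u)=\pi(-\infty,y]+\frac{\iota\,\tau\sigma_0^2h^\beta\gamma(u)+\bar h\sum_iv_i'\chi_i(u)}{1+\bar h\sum_iv_i\chi_i(u)}.$$
The Hölder constant required in (A2) is therefore at most $C(\tau+h)$. So (A2) holds for small $\tau$ and large $n$. Moreover,
$$F_1(y|x)-F_0(y|x)\ge\tfrac12\tau\sigma_0^2\,r_n(\omega).\tag{5.11}$$

*Step 3: the distance between the records.* Give the statistician more information. Reveal the block boundaries, all initial and final values with their truncation variables, and the labels of the recorded middle values.

A middle value with label $i$ is recorded with probability $G_i$. Under $\mathbb P_0$ the middle labels are exchangeable. So, in a block with $|u_0-x|\le h$ and given the recorded counts $\mathbf k^*$, everything else revealed is independent of $\mathbf k$. Taking the conditional expectation of (5.10), the likelihood ratio of the revealed block is
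$$1+\tau\gamma(u_0)\,\frac{c^*_{\mathbf k^*}}{P^*(\mathbf k^*)}\,\sigma(u),$$
where $u$ is the final value. For the other blocks it is one. By Lemma 5.6, the $\chi^2$-divergence for one block is at most $C\tau^2he^{-2\lambda}=C\tau^2/n$.

Under either law, with probability tending to one, $\Xi_0=\emptyset$ and at least $n$ of the next $\lceil2n/\pi(H)\rceil$ blocks start in $H$. The data are then a function of those revealed blocks, which are i.i.d. given $\Xi_0=\emptyset$. Their Kullback–Leibler divergence is at most $C\tau^2$. By Pinsker's inequality, the two laws of the data are at total variation distance at most $C\tau+o(1)$. This is below $1/2$ for small $\tau$ and large $n$. Le Cam's two-point inequality and (5.11) give (3.2). ∎

**Proof of Theorem 3.2** (i) We have $V(0)=W-1$. If $W\le2$, the disc $Z=0$ with $A$ the whole circle gives $\kappa=1$.

Conversely, take pairs feasible at level one with $\mu(A)\to1$, and put $z_A=\mu(A)^{-1}\int_AZ\,\mathrm d\mu$. By convexity, $V(z_A)\le1$. Since $\int Z\,\mathrm d\mu=0$, we have $B(z_A)\le(1-\mu(A))/\mu(A)\to0$. So $z_A\to0$ $\pi$-a.e. along a subsequence. Fatou's lemma gives $\int\rho\,\mathrm dQ\le1$ for every $Q\in\mathcal Q$, that is, $W\le2$.

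(ii) If $W<2$, the disc $Z=0$ with the whole circle is feasible at a level below one. The fixed-pair argument for Theorem 3.1(i) applies with $\omega=1$ and $\Phi_n=1$. The matching lower bound is (3.2) with $\omega=1$.

(iii) A Möbius map onto a concentric annulus shows that $\mathrm{hm}(c,r)$ is the harmonic measure at $0$ of the inner circle of $\{|w|<1,\ |w-c|>r\}$. Extended by one over the inner disc, this harmonic measure is continuous, nonnegative and superharmonic. Hence every holomorphic $\varphi$ with $|\varphi|\le1$ and $\varphi(0)=0$ satisfies
$$\mu\{|\varphi-c|\le r\}\le\mathrm{hm}(c,r).\tag{5.12}$$
Equality holds for a universal covering map of the domain with $\varphi(0)=0$.

For the lower bound take $Z=\varphi\cdot(1-G)/c_1$. The functions $1-G$ and $(1-G)^2/G$ are nonincreasing, so (2.3) gives
$$B(Z)=|\varphi|,\qquad V(Z)=1-\theta_0+D|\varphi/c_1-1|^2.$$
Thus $V(Z)\le1$ exactly when $|\varphi-c_1|\le\vartheta c_1$. Here $\vartheta<1$ because $W>2$, and $c_1(1+\vartheta)<1$ by the first inequality in (5.1). The covering map gives $\kappa\ge\mathrm{hm}(c_1,\vartheta c_1)$.

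For the upper bound, let $(Z,A)$ be feasible at level one. Put $\bar\rho=(1-g)/g$ and $\varphi=\bar\rho^{-1}\int Z\rho\,\mathrm dQ^\circ$. Then $|\varphi|\le1$ and $\varphi(0)=0$. On $A$, (2.3) gives $\int|Z-(1-G)|^2G^{-1}\mathrm dQ^\circ\le\theta_0$. Since $\int\rho(1-G)\,\mathrm dQ^\circ=\int\rho^2G\,\mathrm dQ^\circ=D$, the Cauchy–Schwarz inequality yields
$$|\varphi-c_2|\le\bar\rho^{-1}\sqrt{\theta_0D}=\vartheta c_2\quad\text{on }A.$$
As $c_2\le c_1$, (5.12) applies and gives $\mu(A)\le\mathrm{hm}(c_2,\vartheta c_2)$. ∎

## References

[1] L. Aizenberg, Carleman's Formulas in Complex Analysis, Kluwer, Dordrecht, 1993.

[2] X. Chen, A. De, C.H. Lee, R.A. Servedio, S. Sinha, Polynomial-time trace reconstruction in the smoothed complexity model, arXiv:2008.12386.

[3] T.M. Cover, J.A. Thomas, Elements of Information Theory, 2nd ed., Wiley, Hoboken, 2006.

[4] J.-P. Demailly, Regularization of closed positive currents and intersection theory, *Journal of Algebraic Geometry*, **1**(1992),361-409.

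[5] P. Hall, R.C. Wolff, Q. Yao, Methods for estimating a conditional distribution function, *Journal of the American Statistical Association*, **94**(1999),154-163.

[6] M. Hong, X. Xiong, Local polynomial double-smoothing estimation of a conditional distribution function with dependent, *Annals of Applied Mathematics*, **33**:4(2017),364-378.

[7] H.Y. Liang, J. de Uña-Álvarez, M.C. Iglesias-Pérez, Local polynomial estimation of a conditional mean function with dependent truncated data, *Test*, **20**(2011),653-677.

[8] K. Mazooji, I. Shomorony, Substring density estimation from traces, arXiv:2210.10917.

[9] A. Moitra, M. Saks, A polynomial time algorithm for lossy population recovery, *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, 2013, 110-116.

[10] T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, *Mathematische Zeitschrift*, **195**(1987),197-204.

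[11] E.A. Poletsky, Plurisubharmonic functions as solutions of variational problems, *Proceedings of Symposia in Pure Mathematics*, **52**, Part 1(1991),163-171.

[12] Y. Polyanskiy, A.T. Suresh, Y. Wu, Sample complexity of population recovery, arXiv:1702.05574.

[13] I. Rubinstein, The quasi-probability method and applications for trace reconstruction, arXiv:2410.11980.

[14] M. Woodroofe, Estimating a distribution function with truncated data, *Annals of Statistics*, **13**(1985),163-177.

[15] K.L. Xu, Nonparametric inference for conditional quantiles of time series, *Econometric Theory*, **29**(2013),673-698.
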